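\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\LP}{\mathrm{LP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\load}{\mathrm{load}}

\title{Spare Vehicles in Mobility Offer Allocations\\ with Fixed Journey Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mobility offer allocation problem assigns trips to a shared fleet or to alternatives such as taxis.
It is NP-hard to approximate within any factor, although its integer program with vehicle classes is solved quickly in experiments.
We ask how many spare vehicles remove the difficulty when there are $m$ vehicle classes and all offers of a demand have the same journey interval.
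For the linear programming relaxation, we give the exact answer.
With $m-1$ spare vehicles in each class, a solution costing at most the linear programming bound can be found in polynomial time.
For every $m\ge2$, we construct instances on which $m-2$ spare vehicles per class leave an unbounded integrality gap.
We also show that no efficient method can save much more than half of these vehicles.
For every fixed $m\ge3$, it is NP-hard to approximate the optimum of the original fleet within any constant factor using fewer than $\lfloor m/2\rfloor$ spare vehicles per class.
With fewer than $\lfloor m/2\rfloor-1$, this holds for any factor at all.
\end{abstract}

\section{Introduction}

A company that pools its cars has to decide which trips are served by which cars, and which are left to taxis or trains.
Knopp, Biesinger, and Prandtstetter~\cite{KBP} model this as the \emph{mobility offer allocation problem} and prove that it is NP-hard to approximate within any factor.
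They also group interchangeable cars into \emph{vehicle classes}.
The resulting integer program solves their instances based on real-world data within seconds.

Their hardness proof gives each vehicle its own availability and relies on an exact fleet size.
An operator, however, typically has few classes and can keep some vehicles in reserve.
This paper studies how large such a reserve has to be.

\subsection{Spare Vehicles as a Measure of Quality}

We allow a solution to use $s$ additional vehicles in each class, and we compare its cost to the optimum for the original fleet.
The strength of a relaxation is measured by the smallest $s$ for which its bound can always be attained.
The difficulty of the problem is measured by the smallest $s$ for which the optimal cost can be attained in polynomial time.
For fixed journey intervals, both numbers turn out to be linear in the number of classes, however many demands and vehicles there are.

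\subsection{Related Work}

Fixed journey intervals with admissible vehicles were studied by Arkin and Silverberg~\cite{AS}; see~\cite{Survey} for a survey.
Feasibility is decidable in polynomial time for two classes~\cite{DE} and is NP-complete for three~\cite{KK}.
For the related off-line assignment of temporary tasks to unrelated machines, Armon et al.~\cite{AAER} give an approximation scheme for a fixed number of machines and rule out factors below two in general.
Chuzhoy and Naor~\cite{CN} prove a superconstant lower bound for machine minimization when jobs have alternative dates.
We borrow their general approach of nesting encodings of a hard problem in time.
We are not aware of an earlier additive lower bound that grows with the number of classes when dates are fixed.

Our rounding algorithm applies the bit-by-bit method of Lov\'asz, Spencer, and Vesztergombi~\cite{LSV}.
The choice of signs that makes its error bound strict follows an idea of Doerr~\cite{Doerr1}.
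With two classes, it is known that the rounding error for totally unimodular systems is below one and can be arbitrarily close to one~\cite{Knuth,Doerr2}.
The chain in Section~\ref{sec:gadget} is an example of this known kind.
If every demand is split equally among all classes, the error stays below one for any number of classes~\cite{Balanced}.

The closest precursors of our constructions are lower bounds for the online carpool problem~\cite{Ajtai,Copper}.
There, an adversary repeatedly drives apart two participants with similar balances.
For arbitrary fractional inputs and $m$ participants, the optimal online error is $(m-1)/2$~\cite{Copper}.
We show that overlapping journey intervals force twice this error, even off-line.

\subsection{Contributions and Structure of this Paper}

The main contributions are two lower bounds for fixed journey intervals and $m$ classes.
First, the relaxation of~\cite{KBP} needs exactly $m-1$ spare vehicles per class.
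Second, unless $P=NP$, every polynomial-time constant-factor approximation needs at least $\lfloor m/2\rfloor$ of them for $m\ge3$.
So stronger formulations and better heuristics can improve the guarantee by a factor of at most two.
We do not determine whether this last factor can be gained.

Section~\ref{sec:problem} defines the problem, and Section~\ref{sec:rounding} gives the rounding algorithm.
Section~\ref{sec:game} analyzes a game that underlies both lower bounds.
These are proved in Sections~\ref{sec:gap} and~\ref{sec:hard}.
Section~\ref{sec:end} lists open questions.

\section{Problem Description}\label{sec:problem}

This section fixes the notation, comments on the assumptions, and introduces time-dependent capacities as a technical aid.

\subsection{Formal Problem Description}

There are vehicle classes $W=\{1,\dots,m\}$, and class $w$ has $k_w$ vehicles.
Each demand $d\in D$ has a half-open journey interval $T_d$ and a set $O_d$ of offers.
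An offer $o\in O=\bigcup_d O_d$ has a rational cost $c_o$ and a class $w_o\in W\cup\{*\}$.
Offers with $w_o=*$ need no vehicle and are called \emph{external}.
We may assume that the offers of a demand have distinct classes, since only the cheapest offer of each class is useful.

A \emph{fractional selection} is a vector $x\in\mathbb{R}_{\ge0}^O$ with $\sum_{o\in O_d}x_o=1$ for all $d$.
It is a \emph{selection} if it is integral.
Its cost is $\sum_o c_ox_o$, and its load is
\[
 \load_w(x,t)=\sum_{d:\,t\in T_d}\ \sum_{o\in O_d:\,w_o=w}x_o .
\]
We call $x$ \emph{$s$-feasible} if $\load_w(x,t)\le k_w+s$ for all $w\in W$ and all $t$.
Interval graphs are perfect, so a selection is $s$-feasible exactly if it can be served with $s$ spare vehicles in each class.

Let $\OPT$ and $\LP$ be the minimum costs of a $0$-feasible selection and of a $0$-feasible fractional selection.
Pairwise overlapping intervals share a point.
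Hence $\LP$ is the value of the relaxation of the clique based model in~\cite[Section~5]{KBP}.
For nonnegative costs, an \emph{$(\alpha,s)$-approximation} returns an $s$-feasible selection of cost at most $\alpha\cdot\OPT$ whenever a $0$-feasible selection exists.

\subsection{Discussion}

The model of~\cite{KBP} also allows different journey intervals for the offers of one demand.
Our lower bounds remain valid in that larger model, but no upper bound in terms of $m$ alone is possible there.
To see this, take one class and bisect the time horizon recursively to depth $2k$.
For each bisected interval, create a demand whose two offers are its halves.
The vector $x=1/2$ has load $k$, while following the selected halves leads to load $2k$ in every selection.

\subsection{Capacity Profiles}\label{sec:profiles}

In the constructions, we prescribe a nonnegative integer step function $\kappa_w(t)$ as the capacity of class $w$.
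Such profiles are realized as follows.
Give every class $k=\max\{1,\max_{w,t}\kappa_w(t)\}$ vehicles.
On each step of $\kappa_w$, add $k-\kappa_w(t)$ \emph{padding demands} with a single offer, of class $w$ and cost zero.
Then $s$-feasibility means that the original demands have load at most $\kappa_w(t)+s$.
This holds for fractional selections as well.

\section{A Rounding Algorithm}\label{sec:rounding}

We use the fact that a finite family of intervals can be signed with $\pm1$ so that, at every point, the signs sum to $-1$, $0$, or $1$.
Indeed, the point--interval incidence matrix is totally unimodular.
So the all-$\frac12$ vector can be rounded in polynomial time to a $0/1$ vector in which every row sum is rounded up or down.

\begin{theorem}\label{th:upper}
For an instance with fixed journey intervals, $m$ classes, and a feasible relaxation, an $(m-1)$-feasible selection of cost at most $\LP$ can be computed in polynomial time.
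If $m\ge2$ and there are no external offers, the selection is $(m-2)$-feasible.
\end{theorem}

Put $\mu=m$ if there are external offers and $\mu=m-1$ otherwise.
The case $\mu=0$ is trivial, so let $\mu\ge1$.
Suppose that all entries of a fractional selection $x$ are multiples of $2^{-\ell}$, where $\ell\ge1$.
Each demand has an even number of entries that are odd multiples.
Pair them arbitrarily.
For each pair $\{i,j\}\subseteq W\cup\{*\}$, sign the intervals of the demands in which $i$ is paired with $j$, as above.
In each of these demands, move $2^{-\ell}$ from $i$ to $j$ or from $j$ to $i$, according to its sign.
Let $\Delta$ be the total change.
Both $x+\Delta$ and $x-\Delta$ are fractional selections with entries in $2^{-\ell+1}\mathbb{Z}$.
Each entry changes by at most $2^{-\ell}$, and each load by at most $\mu2^{-\ell}$.

\begin{algorithm}\label{alg:round}
Scale the costs to integers.
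Let $x$ be an optimal basic solution of the relaxation, and let $Q$ be the least common denominator of its entries.
Let $a,q\ge1$ be the least integers with $2^a>Q\sum_o|c_o|$ and $2^q>|O|$.
A \emph{checkpoint} is a pair $(w,t)$ such that $w\in W$ and an offer of class $w$ starts at $t$.
\begin{enumerate}
\item Round each entry of $x$ up or down to a multiple of $2^{-(a+2q)}$, keeping the sum of each demand equal to one.
\item For $\ell=a+2q,\dots,1$, compute $\Delta$ and replace $x$ by $x+\Delta$ or $x-\Delta$:
\begin{itemize}
\item If $\ell>a+q$, take either one.
\item If $a<\ell\le a+q$, take one for which the load does not increase at half or more of the unmarked checkpoints. Mark these checkpoints.
\item If $\ell\le a$, take one for which the cost does not increase.
\end{itemize}
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Algorithm~\ref{alg:round} runs in polynomial time and returns a selection.
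Before the step $\ell=a$, each entry has changed by at most $2^{-a}$ in total.
So the final cost is an integer below $\LP+1/Q$.
As $\LP$ is a multiple of $1/Q$, this cost is at most $\LP$.

There are fewer than $2^q$ checkpoints, so each of them is marked in a step $\ell\le a+q$.
The load at a checkpoint therefore grows by at most
\[
 |O|\,2^{-(a+2q)}+\mu\sum_{\ell\ge1}2^{-\ell}-\mu\,2^{-(a+q)}<\mu .
\]
The final load is an integer, and thus at most $k_w+\mu-1$.
The maximum load of a class with any offers is attained at a checkpoint.
\end{proof}

\section{The Sorting Game}\label{sec:game}

Both lower bounds use small gadgets that move load between two classes.
The following game describes how their effects add up.
We write $\chi_i\in\mathbb{R}^m$ for the $i$-th unit vector.

A state is a pair $(\pi,e)$, where $\pi$ is an ordering of $W$ and $e\in\mathbb{R}^m$.
The game has parameters $\sigma\in[0,1]$ and $\gamma\in[0,2]$.
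Initially, $\pi$ is the identity, $e_1+e_2=\sigma$, and all other entries of $e$ are zero.
Let $r(1),r(2),\dots$ be the periodic sequence $1,\dots,m-1,1,\dots,m-1,\dots$.
The \emph{active pair} of $\pi$ in round $\ell$ is
\[
 (i,j)=\bigl(\pi(r(\ell)),\ \pi(r(\ell)+1)\bigr),
\]
and $\pi'$ denotes $\pi$ with these two classes exchanged.
In round $\ell$, an opponent names numbers $\delta^+,\delta^-$ with $\delta^+-\delta^-\ge\gamma$.
We then choose the next state from
\begin{equation}\label{eq:move}
 \bigl(\pi,\ e+\delta^+(\chi_i-\chi_j)\bigr)
 \qquad\text{and}\qquad
 \bigl(\pi',\ e+\delta^-(\chi_i-\chi_j)\bigr).
\end{equation}

\begin{lemma}\label{lem:game}
Let $m\ge2$, $0<\varepsilon<1$, and $L=(m-1)\lceil\frac{m^2}{4}\ln\frac{2m}{\varepsilon}\rceil$.
We can ensure that, after $L$ rounds,
\[
 e_{\pi(1)}\ \ge\ \frac{\sigma}{m}+\frac{\gamma(m-1)}{2}-\varepsilon .
\]
\end{lemma}

\begin{proof}
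Let $h_r=e_{\pi(1)}+\dots+e_{\pi(r)}$.
Then $h_0=0$ and $h_m=\sigma$ throughout.
A round with $r(\ell)=r$ changes only $h_r$.
The two possible new values are $h_{r-1}+e_i+\delta^+$ and $h_{r-1}+e_j-\delta^-$.
Their sum is at least $h_{r-1}+h_{r+1}+\gamma$.
We choose the larger one, so that afterwards
\[
 h_r\ge\tfrac12(h_{r-1}+h_{r+1}+\gamma).
\]
The numbers $h^*_r=r\sigma/m+\gamma\,r(m-r)/2$ satisfy this relation with equality.
Hence the deficits $d_r=h^*_r-h_r$ satisfy $d_0=d_m=0$, and each updated deficit is at most the average of its two neighbors.

Initially, $d_r\le2r(m-r)$ for all $r\ne1$.
The initial value of $d_1$ is irrelevant, since the first round overwrites it.
If both neighbors of $r$ obey the bound $d_{r'}\le C\,r'(m-r')$ with $C\ge0$, the update gives
\[
 d_r\le C\bigl(r(m-r)-1\bigr)\le C\,(1-4/m^2)\,r(m-r).
\]
Thus each sweep of $m-1$ rounds reduces $C$ by the factor $1-4/m^2$.
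After $L$ rounds, we have $C\le\varepsilon/m$ and hence $d_1\le\varepsilon$.
\end{proof}

\section{Tight Instances for the Relaxation}\label{sec:gap}

We first describe a gadget that realizes one round of the game with $\gamma$ close to two.
Nesting copies of it shows that Theorem~\ref{th:upper} cannot be improved by a single vehicle per class.
The \emph{error} of a selection is its load minus the load of the fractional selection given in the construction.

\subsection{A Gadget for Two Classes}\label{sec:gadget}

Fix classes $i\ne j$ and an integer $n\ge2$.
All demands of the gadget have two offers of cost zero, with classes $i$ and $j$.
The gadget consists of $n$ consecutive sections, numbered $a=0,\dots,n-1$.
Section $a$ is divided into slots $0,\dots,n$ and contains the following demands.
\begin{itemize}
\item One \emph{long demand} covers the whole section. Its fraction on class $i$ is $a/n$.
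\item For $b=1,\dots,n-1$, the \emph{chain demand} $b$ covers slots $b-1$ and $b$.
Its \emph{designated class} is $i$ for odd $b$ and $j$ for even $b$.
Its fraction on the designated class is $b/n$.
\end{itemize}
In each slot, the error vector has the form $\delta(\chi_i-\chi_j)$.

\begin{lemma}\label{lem:gadget}
For every selection, the gadget has two slots whose values $\delta^+$ and $\delta^-$ satisfy $\delta^+-\delta^-\ge2-3/n$.
\end{lemma}

\begin{proof}
Consider section $a$.
In slot $n$, only the long demand is present, so $\delta$ equals some $\lambda\in\{-a/n,\,1-a/n\}$.
Let $u_b=1$ if chain demand $b$ uses its designated class, and $u_b=0$ otherwise.
Put $u_0=0$ and $u_n=1$.
In slot $b\le n-1$, we have
\[
 \delta=\lambda+(-1)^b\bigl(u_{b+1}-u_b-1/n\bigr).
\]
Some $b$ has $u_b=0$ and $u_{b+1}=1$, and there $\delta=\lambda\pm(1-1/n)$.
So for a suitable $y_a\in\{\lambda,\lambda-1\}$, the section has a slot with $\delta\le y_a+1/n$ and a slot with $\delta\ge y_a+1-1/n$.

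Since $y_a\equiv-a/n\pmod1$, the numbers $y_0,\dots,y_{n-1}$ are distinct multiples of $1/n$.
The largest exceeds the smallest by at least $1-1/n$.
Take the high slot of the former section and the low slot of the latter.
\end{proof}

\subsection{Example}

For $n=4$ and $a=0$, the fractional loads of class $i$ in slots $0,\dots,3$ are $\frac14,\frac34,\frac54,\frac34$.
Rounding the first three to the nearest integers sends the chain demands to $j$, $i$, and $j$.
Slot $3$ then has error $-\frac34$.
The other sections repeat this effect around shifted values, which nearly doubles the range of the errors for large $n$.

\subsection{Nesting the Gadgets}

\begin{theorem}\label{th:gap}
There are instances with fixed journey intervals, $m$ classes, and at most two non-external offers per demand that have the following properties.
\begin{enumerate}
\item[(a)] For all integers $m\ge2$ and $\rho\ge1$, there is an instance with $\LP\le1/\rho$ in which every $(m-2)$-feasible selection costs at least one.
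Every demand has an external offer of cost one, and all other offers have cost zero.
\item[(b)] For every $m\ge3$, there is an instance without external offers whose relaxation is feasible and which has no $(m-3)$-feasible selection.
\end{enumerate}
The classes have $O(m^3\log(m\rho))$ vehicles each, with $\rho=1$ in part~(b).
\end{theorem}

\begin{proof}
Put $n=3m^2\rho$, $\gamma=2-3/n$, and $\varepsilon=1/(2m\rho)$, and take $L$ from Lemma~\ref{lem:game}.
We define blocks $B(\pi,\ell)$, which can be scaled to any time interval.
The block $B(\pi,L+1)$ is empty.
For $\ell\le L$, the block $B(\pi,\ell)$ contains the gadget for the active pair of $\pi$ in round $\ell$.
In every slot of this gadget, the first half holds a copy of $B(\pi,\ell+1)$ and the second half a copy of $B(\pi',\ell+1)$.

Both instances are based on $B(\mathrm{id},1)$.
For part~(b), put $\sigma=0$.
For part~(a), put $\sigma=1/\rho$ and add one demand that covers the whole horizon.
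It has fraction $1-\sigma$ on class $1$ and fraction $\sigma$ on its external offer.
Let $x$ be the resulting fractional selection, and prescribe the capacities $\kappa_w(t)=\lceil\load_w(x,t)\rceil\le3L+1$.
In part~(a), all demands, including the padding, receive an external offer of cost one.
Then $x$ is $0$-feasible and has cost $\sigma$.

Let $y$ be a selection that uses no external offer.
With a copy of $B(\pi,\ell)$ associate the state $(\pi,e)$, where $e$ is the error caused there by the demands outside that copy.
This error is constant on the copy.
For the outermost block, $e=\sigma\chi_1$.
By Lemma~\ref{lem:gadget}, each copy with $\ell\le L$ contains two blocks whose states are those in~\eqref{eq:move}, with $\delta^+-\delta^-\ge\gamma$.
Lemma~\ref{lem:game} therefore leads to an empty block and a class $w$ such that, at every time $t$ in this block,
\[
 \load_w(y,t)-\load_w(x,t)
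 \ \ge\ \frac\sigma m+m-1-\frac{3(m-1)}{2n}-\varepsilon
 \ >\ m-1+\frac\sigma m-\frac1{m\rho}.
\]
The right-hand side equals $m-1$ in part~(a) and exceeds $m-2$ in part~(b).
Since $\load_w(y,t)$ is an integer, it is at least $\kappa_w(t)+m-1$ in part~(a) and at least $\kappa_w(t)+m-2$ in part~(b).
\end{proof}

Theorem~\ref{th:upper} uses $m(m-1)$ spare vehicles in total.
Distributing them unevenly saves at most half of them, even if the distribution may depend on the instance.

\begin{corollary}
For all integers $m\ge2$ and $\rho\ge1$, there is an instance with fixed journey intervals, $m$ classes, and $\LP\le1/\rho$ in which every selection of cost below one needs at least $m(m-1)/2$ spare vehicles in total.
\end{corollary}

\begin{proof}
For every $S\subseteq W$ with $|S|\ge2$, take the instance of Theorem~\ref{th:gap}(a) on the classes $S$, with parameter $2^m\rho$.
Place these instances one after another, using Section~\ref{sec:profiles} for the capacities.
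Suppose that a selection of cost below one needs $s_1\le\dots\le s_m$ spare vehicles, after renumbering the classes.
The instance for $S=\{1,\dots,r\}$ shows that $s_r\ge r-1$.
\end{proof}

\section{Complexity}\label{sec:hard}

Theorem~\ref{th:gap} concerns one relaxation.
This section proves a bound for all polynomial-time algorithms.

\begin{theorem}\label{th:hard}
Fix integers $m\ge3$ and $s\ge0$.
Consider instances with fixed journey intervals, $m$ classes, costs in $\{0,1\}$, and at most two non-external offers per demand.
If $P\ne NP$, the following statements hold.
\begin{enumerate}
\item[(a)] For $s<\lfloor m/2\rfloor$, there is no polynomial-time $(\alpha,s)$-approximation with constant $\alpha$.
\item[(b)] For $s<\lfloor m/2\rfloor-1$, there is none for any factor $\alpha$, even one depending on the instance.
\end{enumerate}
\end{theorem}

The reduction has to work for selections that exceed the capacities.
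We therefore transmit each bit by a large bundle of demands, so that a few spare vehicles cannot erase it.
Each round of the sorting game is triggered by one such bit.
Intended solutions trigger few rounds, while triggering all rounds overloads some class.

Take $L$ from Lemma~\ref{lem:game} with $\varepsilon=1/4$.
The input of the construction is a finite set $U$, a family $\mathcal C$ of nonempty subsets of $U$, and a set of tuples $\mathcal T\subseteq U^L$.
We assume that every element occurs in some set or tuple.
A \emph{hitting set} is a subset of $U$ that meets all members of $\mathcal C$.
Put
\[
 N=|U|+|\mathcal C|+L|\mathcal T|,\qquad
 J=m(m+L),\qquad
 \Lambda=(L+1)\bigl(\lceil\log_2(NR)\rceil+5\bigr),
\]
where $R$ is the least power of two with
\begin{equation}\label{eq:R}
 R>(2N\Lambda+1)J .
\end{equation}
For fixed $m$, the numbers $L$ and $J$ are constants and $R=O(N^2)$.

\subsection{Arcs, Cables, and Forks}

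An \emph{arc} of type $(i,j)$ from time $p$ to time $q$ is a demand with two offers of cost zero, with classes $i$ and $j$.
If $p<q$, its interval is $[p,q)$ and its \emph{default class} is $j$.
If $q<p$, its interval is $[q,p)$ and its default class is $i$.
The arc is \emph{on} if it does not use its default class.
Let $g(t)\in\mathbb{Z}^m$ be the load vector of the arcs when all are off.
The \emph{displacement} $E(t)$ of a selection is the load vector of the arcs minus $g(t)$.
An arc that is on contributes
\begin{equation}\label{eq:arc}
 (\chi_i-\chi_j)\bigl(\mathbf 1[t\ge p]-\mathbf 1[t\ge q]\bigr)
\end{equation}
to $E(t)$, in either direction of time.
The \emph{jump} at $p$ is $E(p)$ minus the value of $E$ just before $p$.

Call a selection \emph{bounded} if $E_w(t)\le m+L$ for all $w$ and $t$.
The entries of $E(t)$ sum to zero.
So in a bounded selection, every entry of every jump has absolute value at most $J$.

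A \emph{cable} consists of $R$ parallel arcs of the same type.
Its \emph{value} is the number of its arcs that are on.
Every point $p$ introduced below comes with a \emph{twin point} $\bar p>p$, and all these points are distinct.
Unless stated otherwise, $\bar p$ directly follows $p$.
A cable from $p$ to $\bar p$ is called \emph{local}.
For each non-local arc of type $(i,j)$ from $p$ to $q$ described below, we also add a \emph{twin arc} of type $(j,i)$ from $\bar p$ to $\bar q$.
If each twin arc is on exactly when its original is, the jump at $\bar p$ is the negative of the jump at $p$.
In this case,
\begin{equation}\label{eq:twin}
 E(t)=\sum_{p:\ p\le t<\bar p}(\text{jump at }p).
\end{equation}

A \emph{fork} is a point at which a cable of type $(i,j)$ ends and cables of types $(i,k)$ and $(k,j)$ start, for distinct classes $i,j,k$.
If their values are $v,v_1,v_2$, the jump has the entries $v_1-v$, $v_2-v_1$, and $v-v_2$ in classes $i$, $k$, and $j$.
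It vanishes if the three values agree.
In a bounded selection, $|v_1-v|\le J$ and $|v_2-v|\le J$.

\begin{lemma}\label{lem:dist}
Within any time range, $O(n)$ forks can turn one incoming cable into $n\ge1$ outgoing cables of prescribed types.
Each outgoing cable is reached through at most $\log_2n+4$ forks, and all other new cables lie within the range.
\end{lemma}

\begin{proof}
Start with a binary tree of forks of depth $\max\{1,\lceil\log_2n\rceil\}$.
A further fork can replace either entry of a type by any third class.
The reversal of a type takes three such steps, namely $(i,j),(i,k),(j,k),(j,i)$.
Every other change of type takes at most two.
Make all unused outputs local.
\end{proof}

We call such a set of forks a \emph{distributor}.

\subsection{The Construction}

A \emph{module} $M(\pi,\ell)$ occupies a time interval that consists of a \emph{control range} and a \emph{body}, in either order.
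All points lie in the interiors of these ranges.
The module $M(\pi,L+1)$ is empty.
For $\ell\le L$, the module receives one cable for each of the \emph{channels} $\ell,\dots,L$, and these cables end in its control range.
Let $(i,j)$ be the active pair of $\pi$ in round $\ell$.
The body contains $R$ consecutive \emph{sites}.
Each site has two submodules and a \emph{site point} $p$, in the following order:
\[
 \underbrace{[\,\text{control}\,]\,[\,\text{body}\,]}_{M(\pi,\ell+1)}
 \quad p\quad
 \underbrace{[\,\text{body}\,]\,[\,\text{control}\,]}_{M(\pi',\ell+1)}
 \quad \bar p .
\]
In particular, the two bodies meet at $p$.
The control range of $M(\pi,\ell)$ contains one distributor per channel.
\begin{itemize}
\item For channel $\ell$, it has one output of type $(i,j)$, the \emph{site cable}.
As an exception to parallelism, the $R$ arcs of this cable end at the $R$ site points, one at each.
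\item For every later channel, it has $2R$ outputs of type $(i,j)$, one for each submodule.
\end{itemize}
An arc and its twin \emph{belong} to a module if the arc starts in that module.

The whole construction consists of an initial time range, followed by one copy $M_\tau$ of $M(\mathrm{id},1)$ for every $\tau\in\mathcal T$.
The initial range contains the following.
\begin{itemize}
\item For each $u\in U$, there is a point at which a \emph{source cable} of type $(1,2)$ and a local cable of type $(2,1)$ start.
The source cable enters a distributor with outputs of type $(1,2)$.
It has one output for each $C\in\mathcal C$ containing $u$.
It also supplies channel $\ell$ of $M_\tau$ whenever $\tau_\ell=u$.
\item For each $C\in\mathcal C$, there is a point at which the $|C|$ cables of its elements end and $|C|$ local cables of type $(1,2)$ start.
One of these local cables is forced to be on, by deleting its default offers.
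The function $g$ still refers to the default classes.
\end{itemize}
The number of arcs is $N\cdot R^{O(L)}$, which is polynomial for fixed $m$.

\begin{lemma}\label{lem:yes}
For every hitting set $H$, there is a selection with $E(t)=0$ outside the modules and
$E_w(t)\le|\{\ell:\tau_\ell\in H\}|$ for all $w$ and all $t$ in $M_\tau$.
\end{lemma}

\begin{proof}
For $u\in H$, switch on both cables at the point of $u$ and all cables reached from its source cable through forks.
At the point of $C$, switch on $|C\cap H|\ge1$ local cables, including the forced one.
Twin arcs follow their originals, and all remaining arcs are off.
In~\eqref{eq:twin}, only site points have nonzero jumps.
A site point of level $\ell$ in $M_\tau$ has a jump of the form $\chi_j-\chi_i$ if $\tau_\ell\in H$, and zero otherwise.
The intervals $[p,\bar p)$ of the site points of one level are disjoint.
\end{proof}

\begin{lemma}\label{lem:no}
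From a bounded selection, one can compute in polynomial time a hitting set $H$ with the following property.
If all entries of $\tau\in\mathcal T$ lie in $H$, then $E_w(t)\ge\lfloor m/2\rfloor$ for some class $w$ and some time $t$ in $M_\tau$.
\end{lemma}

\begin{proof}
Every cable derived from a source cable is reached through at most $\Lambda$ forks.
So their values differ by at most $\Lambda J$.
Let $H$ consist of the elements whose source cables have value greater than $\Lambda J$.
At the point of a set $C$, the values of the incoming cables sum to at least $R-J$.
If $C\cap H$ were empty, they would sum to at most $2N\Lambda J$, contradicting~\eqref{eq:R}.
Hence $H$ is a hitting set.

Let all entries of $\tau$ lie in $H$.
Then every site cable in $M_\tau$ has positive value.
With a module $M=M(\pi,\ell)$ in $M_\tau$ associate the state $(\pi,e)$, where $e$ is the displacement on the body of $M$ caused by the arcs that do not belong to $M$.
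These arcs have no endpoint in the interior of the body, so $e$ is constant there.
For $M_\tau$ itself, only arcs on the classes $1$ and $2$ contribute.
Thus $e$ is a multiple of $\chi_1-\chi_2$, which is a valid initial state for $\sigma=0$.

Now let $\ell\le L$, and let $(i,j)$ be the active pair.
Choose a site of $M$ at which the arc of the site cable is on, and let $p$ be its point.
Consider the arcs that belong to $M$ but to neither submodule of this site.
Those within the control range of $M$ or within other submodules do not meet the two bodies at $p$.
All others have type $(i,j)$ or $(j,i)$.
So the states of the two submodules have the form~\eqref{eq:move}, with $\delta^+$ on the left and $\delta^-$ on the right.
The two bodies meet at $p$, and only the chosen arc has an endpoint there.
By~\eqref{eq:arc}, we get $\delta^+-\delta^-=1$.

Lemma~\ref{lem:game} with $\gamma=1$ leads to an empty module on whose body $E_w\ge(m-1)/2-1/4$ for some $w$.
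As $E_w$ is an integer, $E_w\ge\lfloor m/2\rfloor$.
\end{proof}

\subsection{The Reductions}

We use two known results.
First, a minimum hitting set is NP-hard to approximate within any constant factor~\cite{BGLR}.
The second concerns \emph{label cover}.
An instance is a bipartite graph on $X\cup Y$ with finite label sets $A,A'$ and a map $\varphi_{xy}:A\to A'$ for each edge $xy$.
A labeling $\lambda$ satisfies this edge if $\varphi_{xy}(\lambda(x))=\lambda(y)$.
For every $\eta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most a fraction $\eta$ can~\cite{ALMSS,Raz}.

\begin{proof}[Proof of Theorem~\ref{th:hard}]
(a) Given a hitting set instance $(U,\mathcal C)$, let $\mathcal T$ consist of the tuples $(u,\dots,u)$ for $u\in U$.
For each $\tau$ and each class $w$, add $L$ \emph{optional demands} that span $M_\tau$.
Each has an offer of class $w$ and cost zero, and an external offer of cost one.
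Prescribe $\kappa_w(t)=g_w(t)+L$ in the modules and $\kappa_w(t)=g_w(t)$ elsewhere.

Let $H^*$ be a minimum hitting set.
Take the selection of Lemma~\ref{lem:yes}, and use the external offers exactly in the modules of the elements of $H^*$.
This is $0$-feasible, so $\OPT\le mL|H^*|$.

Conversely, an $s$-feasible selection has $E_w(t)\le s+L$ and is therefore bounded.
Let $H$ be the hitting set of Lemma~\ref{lem:no}.
In a module $M_\tau$ where no external offer is used, $E_w(t)\le s<\lfloor m/2\rfloor$.
So an external offer is used in the module of every element of $H$, and the cost is at least $|H|$.
An $(\alpha,s)$-approximation thus approximates the minimum hitting set within the constant $\alpha mL$.

\medskip
(b) Take a label cover instance with $\eta=1/(2L)$.
Let $U=X\times A$, and let $\mathcal C$ consist of the sets $\{x\}\times A$.
Let $\mathcal T$ contain all tuples $((x_1,a_1),\dots,(x_L,a_L))$ such that $x_1,\dots,x_L$ have a common neighbor $y$ for which the labels $\varphi_{x_\ell y}(a_\ell)$ are pairwise distinct.
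Prescribe $\kappa_w(t)=g_w(t)+1$.
Give every demand, including the padding, an external offer of cost one.

If a labeling $\lambda$ satisfies all edges, the hitting set $\{(x,\lambda(x)):x\in X\}$ contains at most one entry of each tuple.
Lemma~\ref{lem:yes} gives $\OPT=0$.

Conversely, an $s$-feasible selection of cost zero has $E_w(t)\le s+1<\lfloor m/2\rfloor$.
Lemma~\ref{lem:no} gives a hitting set $H$ that contains no tuple entirely.
Choose $\lambda(x)$ with $(x,\lambda(x))\in H$ for every $x\in X$.
For each $y\in Y$, the labels $\varphi_{xy}(\lambda(x))$ of its neighbors take fewer than $L$ values.
Choosing the most frequent one as $\lambda(y)$ satisfies at least a fraction $1/L>\eta$ of all edges.
An $(\alpha,s)$-approximation returns cost zero whenever $\OPT=0$, so it distinguishes the two kinds of label cover instances.
\end{proof}

\section{Conclusion and Outlook}\label{sec:end}

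For fixed journey intervals, the relaxation with vehicle classes needs exactly $m-1$ spare vehicles per class.
For $m\ge3$ and $P\ne NP$, the number needed to attain the optimal cost in polynomial time lies between $\lfloor m/2\rfloor$ and $m-1$.
The remaining factor comes from a single parameter: the fractional gadget realizes $\gamma$ close to two in the sorting game, while the sites of the reduction realize $\gamma=1$.
Closing this gap is the main open question.

The classes in Theorem~\ref{th:gap} have size polynomial in $m$ and $\log\rho$, but the number of demands is at least exponential in $m$.
The lower bounds are thus compatible with the short running times reported in~\cite{KBP}.
It would be useful to know the required reserve as a joint function of the numbers of classes and demands.

\begin{thebibliography}{99}

\bibitem{KBP}
S.~Knopp, B.~Biesinger, M.~Prandtstetter,
Mobility offer allocations in corporate settings,
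arXiv:1810.05659.

\bibitem{AS}
E.~M. Arkin, E.~B. Silverberg,
Scheduling jobs with fixed start and end times,
Discrete Applied Mathematics 18 (1987) 1--8.

\bibitem{Survey}
A.~W.~J. Kolen, J.~K. Lenstra, C.~H. Papadimitriou, F.~C.~R. Spieksma,
Interval scheduling: A survey,
Naval Research Logistics 54 (2007) 530--543.

\bibitem{DE}
V.~R. Dondeti, H.~Emmons,
Fixed job scheduling with two types of processors,
Operations Research 40 (1992) S76--S85.

\bibitem{KK}
A.~W.~J. Kolen, L.~G. Kroon,
On the computational complexity of (maximum) class scheduling,
European Journal of Operational Research 54 (1991) 23--38.

\bibitem{AAER}
A.~Armon, Y.~Azar, L.~Epstein, O.~Regev,
Temporary tasks assignment resolved,
Algorithmica 36 (2003) 295--314.

\bibitem{CN}
J.~Chuzhoy, J.~Naor,
New hardness results for congestion minimization and machine scheduling,
Journal of the ACM 53 (2006) 707--721.

\bibitem{LSV}
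L.~Lov\'asz, J.~Spencer, K.~Vesztergombi,
Discrepancy of set-systems and matrices,
European Journal of Combinatorics 7 (1986) 151--160.

\bibitem{Doerr1}
B.~Doerr,
Linear and hereditary discrepancy,
Combinatorics, Probability and Computing 9 (2000) 349--354.

\bibitem{Knuth}
D.~E. Knuth,
Two-way rounding,
SIAM Journal on Discrete Mathematics 8 (1995) 281--290.

\bibitem{Doerr2}
B.~Doerr,
Linear discrepancy of totally unimodular matrices,
Combinatorica 24 (2004) 117--125.

\bibitem{Balanced}
A.~Antoniadis, F.~H\"uffner, P.~Lenzner, C.~Moldenhauer, A.~Souza,
Balanced interval coloring,
in: Proceedings of STACS, 2011.

\bibitem{Ajtai}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, O.~Waarts,
Fairness in scheduling,
Journal of Algorithms 29 (1998) 306--357.

\bibitem{Copper}
D.~Coppersmith, T.~Nowicki, G.~Paleologo, C.~Tresser, C.~W. Wu,
The optimality of the online greedy algorithm in carpool and chairman assignment problems,
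ACM Transactions on Algorithms 7 (2011).

\bibitem{BGLR}
M.~Bellare, S.~Goldwasser, C.~Lund, A.~Russell,
Efficient probabilistically checkable proofs and applications to approximation,
in: Proceedings of STOC, 1993, pp.~294--304.

\bibitem{ALMSS}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, M.~Szegedy,
Proof verification and the hardness of approximation problems,
Journal of the ACM 45 (1998) 501--555.

\bibitem{Raz}
R.~Raz,
A parallel repetition theorem,
SIAM Journal on Computing 27 (1998) 763--803.

\end{thebibliography}

\end{document}
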